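# Posterior rates and coverage for quantiles via Sequential Quantile Arrays

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Sequential Quantile Array (SQA) generates a random distribution whose $\tau$-quantile has a prescribed law. We study the exact posterior of that quantile. The splitting variables are Beta, with concentration proportional to $m^{-2\alpha}$ in a cell of mass $m$, where $1/2<\alpha\le1$. For $\tau=1/2$ this is an infinite Beta quantile pyramid. The prior recovers positive $\alpha$-Hölder densities on $[0,1]$ at the minimax rate, up to logarithms. Nevertheless, at every positive $C^2$ density, the posterior of the quantile converges polynomially more slowly than the sample quantile. For $3/4\le\alpha\le1$ its exact rate is $n^{-4\alpha/(6\alpha+3)}$, up to logarithms. For all $1/2<\alpha\le1$ its spread is at most $n^{-1/2}$, again up to logarithms, and the coverage of equal-tailed credible intervals tends to zero.

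**MSC 2020 subject classifications:** Primary 62G20; secondary 62G15, 60G57.

**Keywords and phrases:** Quantiles, random probability measures, quantile pyramids, posterior contraction, credible intervals.

## 1. Introduction

Priors on probability measures are often built by splitting an interval recursively. A Pólya tree keeps the cells fixed and draws their masses. Dubins and Freedman [6] let the cells be random too, and Hill and Monticino [10] split at conditional means in order to control the law of the mean. The quantile pyramid of Hjort and Walker [11] and the Sequential Quantile Array (SQA) of Fabretti and Leorato [7] fix the masses and draw the cells. Their first split point is a quantile, whose prior law can therefore be chosen freely. This motivates their use for quantile regression ([1], [16]) and for the Value at Risk ([7]).

It remains to know whether the posterior gives reliable inference on that quantile. Support properties are established in [7], where the Bayesian analysis is left to future work. In [11] and [16] there are consistency results, and [11] obtains normal approximations for pyramids of finite depth, with a substitute likelihood. To our knowledge, no rate or coverage result is available for the exact posterior of the infinite construction. For Pólya trees with geometrically growing parameters, Castillo [2] proves minimax rates for the density together with a Donsker theorem, and one might expect the same here.

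We show that only the first of these properties carries over. We consider Beta arrays of regularity $\alpha\in(1/2,1]$, as in Definition 1, and a true density that is positive on $[0,1]$. Up to logarithmic factors, the results are the following.

- An $\alpha$-Hölder density is recovered uniformly at the minimax rate $n^{-\alpha/(2\alpha+1)}$.
- For a $C^2$ density, the posterior error of the $\tau$-quantile is at most $n^{-4\alpha/(6\alpha+3)}$ and at least $n^{-\max(4\alpha,3)/(6\alpha+3)}$. The bounds agree when $\alpha\ge3/4$. For $\alpha=1$ the rate is $n^{-4/9}$.
- For a $C^2$ density, the posterior spread of that quantile is at most $n^{-1/2}$.

The posterior thus reports parametric accuracy around a wrong value.

The exponent has a simple heuristic explanation. The data resolve about $K=n^{1/(2\alpha+1)}$ cells, and the fitted log-density jumps by about $\sqrt{K/n}$ between neighbouring cells. Moving the quantile by $x$ drags all the split points along. Each of them sweeps a number of observations that fluctuates by $\sqrt{nx}$. This produces noise of size $K\sqrt x$ in the log-likelihood, which balances the deterministic loss $nx^2$ at $x=(K/n)^{2/3}$.

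With finitely many parameters this is the cube-root effect of Kim and Pollard [13]; see [9] for a related failure of coverage of a working posterior. Here the number of interacting split points diverges, and they resemble the curves in a Brownian potential studied by Otto, Palmieri and Wagner [15] and by Dembin, Elboim and Peled [5]. We borrow the scale-by-scale viewpoint from [15], and from [5] the idea of shifting the curve and its environment together. Our lower bound uses a perturbation that is small in total variation, in the spirit of Chatterjee [4]. No theorem from these works is needed in the proofs.

Section 2 defines the prior and gives the rate for the density. Section 3 approximates the marginal likelihood of every subtree and derives the upper bound for quantiles. Section 4 treats the spread, the lower bound and the coverage. Section 5 compares the SQA with similar approaches, and Section 6 lists the cases left open.

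## 2. SQA priors and their posterior

### 2.1. The prior

Fix $\tau\in(0,1)$ and put $\sigma^2=\tau(1-\tau)$. Nodes are finite binary words $v$, with masses $m_\emptyset=1$, $m_{v0}=\tau m_v$ and $m_{v1}=(1-\tau)m_v$. We write $u\succeq v$ if $u$ is $v$ or a descendant of $v$.

**Definition 1.** *Let $a>0$, $1/2<\alpha\le1$ and $a_v=am_v^{-2\alpha}$. Let the variables $X_v$ be independent. The law of $X_\emptyset$ has a continuous positive density on $(0,1)$, and $X_v\sim\mathrm{Beta}(a_v\tau,a_v(1-\tau))$ for $v\ne\emptyset$. Starting from $C_\emptyset=[0,1]$, split each cell $C_v$ at relative position $X_v$ into $C_{v0}$ and $C_{v1}$. The SQA prior $\Pi$ of regularity $\alpha$ is the law of the distribution $G$ with $G(C_v)=m_v$ for all $v$.*

The $\tau$-quantile of $G$ is $q=X_\emptyset$. This is the construction of [7], with the concentration tied to the mass of a cell rather than to its depth. For $\tau=1/2$ the two conventions coincide.

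By [14], for $v\neq\emptyset$ and real $z$,
$$\mathbb E e^{z(X_v-\tau)}\le e^{z^2/(8a_v)}.\tag{2.1}$$
Hence, almost surely, $|X_v-\tau|\le m_v^{\alpha/2}$ for all but finitely many $v$. The ratios $m_v/|C_v|$ then converge uniformly along branches to a density $g$ of $G$. The posterior $\Pi_n$ given $Y_1,\dots,Y_n$ is proportional to $\prod_i g(Y_i)\,d\Pi$.

By the formulas of Stirling and Taylor, uniformly for $x$ in a compact subset of $(0,1)$,
$$\log\frac{d\,\mathrm{Beta}(a_v\tau,a_v(1-\tau))}{d\,\mathcal N(\tau,\sigma^2/a_v)}(x)=O\big(a_v|x-\tau|^3+|x-\tau|+a_v^{-1}\big).\tag{2.2}$$

### 2.2. Notation

The $Y_i$ are independent, with distribution function $F_0$, density $f_0$ and $\tau$-quantile $q_0$. In this section $f_0$ is positive and $\alpha$-Hölder on $[0,1]$. Put
$$L=\log n,\quad K=n^{1/(2\alpha+1)},\quad\varepsilon=K^{-\alpha},\quad s=\varepsilon^{4/3},\quad E=ns^2=K\sqrt s.$$
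Then $n\varepsilon^2=K$, and $\varepsilon^2\ll n^{-1/2}\ll s\wedge K^{-1}$ with polynomial margins.

We write $x\prec y$, or $x=\tilde O(y)$, if $|x|\le L^Cy$ for large $n$, uniformly over the nodes, intervals and arrays under consideration. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-p})$ for every $p$.

A node is *coarse* if $m_v\ge1/K$, and *fine* otherwise. A *layer* is a set $\{v:\bar\tau^{j+1}<m_v\le\bar\tau^j\}$, where $\bar\tau=\max(\tau,1-\tau)$. The cells of a layer do not overlap.

We work on the probability scale. Let $U_i=F_0(Y_i)$, let $N$ be the counting measure of the $U_i$, and set
$$I_v=F_0(C_v),\qquad\theta_v=\frac{|I_{v0}|}{|I_v|}-\tau,\qquad t=\theta_\emptyset=F_0(q)-\tau.$$
Let $J_v$ be the value of $I_v$ when all the $\theta$'s vanish. Given $I_v$, we have $X_v=\tau+\theta_v+O(|I_v|^\alpha)$ and $dX_v/d\theta_v\asymp1$. In particular, $X_v$ stays in a compact subset of $(0,1)$ when $\theta_v$ is small. We denote by $\pi_v$ the prior law of $\theta_v$ given $I_v$.

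Split an interval $I$ at relative position $\tau+\theta$ into $I_0(\theta)$ and $I_1(\theta)$, and put $D(I,\theta)=N(I_0(\theta))-(\tau+\theta)N(I)$. The log-likelihood ratio of $g$ against $f_0$ is $\sum_v\ell_v$, where, for $I=I_v$ and small $\theta=\theta_v$,
$$\begin{aligned}\ell_v&=N(I_0(\theta))\log\frac\tau{\tau+\theta}+N(I_1(\theta))\log\frac{1-\tau}{1-\tau-\theta}\\&=-\frac{N(I)\theta^2}{2\sigma^2}(1+O(\theta))-\frac{D(I,\theta)\,\theta}{\sigma^2}(1+O(\theta)).\end{aligned}\tag{2.3}$$
By Bernstein's inequality and a union bound over a grid, the event
$$\Omega=\big\{\,|N(I)-n|I||\le L\sqrt{n|I|}+L^2\text{ for all intervals }I\,\big\}$$
holds w.o.p.

Fix $0<\gamma<\alpha-1/2$. Nodes with $m_v\ge n^{-2/\gamma}$ are *internal*, and their non-internal children are *leaves*. This finite tree has $O(L)$ layers and polynomially many nodes. Unless stated otherwise, sums and constraints run over internal nodes. Let
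$$\mathcal C=\{|\theta_v|\le(m_v\wedge K^{-1})^\gamma\text{ for all }v\}.$$
On $\mathcal C$, $|I_v|/m_v\to1$ uniformly. For a set of this form, $2\mathcal C$ denotes the set with all bounds doubled, and similarly for $3\mathcal C$.

Let $H$ map $J_v$ linearly onto $I_v$ for each leaf $v$, and let $\varphi_G=\log(H^{-1})'$. Then $\sum_v\ell_v=\int\varphi_G\,dN$.

**Definition 2.** *Let $n^{-1/2}\le h\le s$, $\beta=nh^2/\sigma^2$ and $b\in\mathbb R$. A window $W$ is either $\mathbb R$ or a deterministic interval whose endpoints converge to distinct finite limits. Put*
$$Z_{W,b}(\mathcal A)=\int_{\mathcal A\cap\{t/h\in W\}}\exp\Big(\sum_v\ell_v+\beta b\,t/h\Big)\,d\Pi,\qquad Z=Z_{\mathbb R,0}.$$

The window and the tilt $b$ affect only the root. They are needed in Section 4, and they do not influence the exponents hidden in $\prec$.

### 2.3. Contraction of the density

**Lemma 2.1.** *On $\Omega$, $\log Z_{W,b}(\mathcal C)\prec K$. Moreover, let*
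$$r_v=L^{C_1}(\varepsilon\wedge m_v^\alpha),\qquad\mathcal G=\{|\theta_v|\le r_v\text{ for all }v\}.$$
*If $C_1$ is large enough, then $Z_{W,b}(\mathcal C\setminus\mathcal G)=o(Z_{W,b}(\mathcal C))$ uniformly on $\Omega$.*

*Proof.* Write $m=m_v$ and $I=I_v$. We first show that
$$\log\int e^{\ell_v}d\pi_v\prec\varepsilon^2(N(I)+nm),\tag{2.4}$$
where the integral is over the range allowed by $\mathcal C$.

If $v$ is coarse, then $N(I)\asymp nm$ and $D(I,\theta)\prec\sqrt{nm}$, so
$$\ell_v\le\tilde O(1)-cnm\theta^2.\tag{2.5}$$
For $|\theta|\le n^{-1/2}$ we have $\ell_v\prec1$, and the density of $\pi_v$ is bounded below by (2.2). Thus the left side of (2.4) is $\prec1\le Km$.

At the root, the tilt adds a term of absolute value at most $cn\theta^2/2+O(K)$, and $\ell_\emptyset\prec K$ throughout a bounded window. So (2.4) also holds with a window and a tilt.

If $v$ is fine, put $x=m^\alpha\sup_\theta|D(I,\theta)|$. For $m\ge1/n$ we have $x\prec(Km)^{\alpha+1/2}\le Km$. For $m<1/n$ we have $x\le n^{-\alpha}N(I)\le\varepsilon^2N(I)$. In both cases $x\prec1$. By (2.3),
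$$-C\big(N(I)\theta^2+x|\theta|m^{-\alpha}\big)\le\ell_v\le Cx|\theta|m^{-\alpha}.$$
By (2.1), $\theta/m^\alpha$ has uniformly sub-Gaussian tails under $\pi_v$, and the excluded range has probability $O(Km)$. Using Jensen's inequality for the lower bound, the left side of (2.4) lies between $-C(\varepsilon^2N(I)+x+Km)$ and $C(x+x^2)$. This proves (2.4).

Let $e^{\mathcal F_v(I)}$ be the prior expectation, given $I_v=I$, of $\exp\sum_{u\succeq v}\ell_u$ times the indicator of the constraints on these nodes. Then $\mathcal F_v=0$ at leaves, and
$$\mathcal F_v(I)=\log\int\exp\{\ell_v+\mathcal F_{v0}(I_0(\theta))+\mathcal F_{v1}(I_1(\theta))\}\,\pi_v(d\theta).\tag{2.6}$$
The right side of (2.4) is additive over children, and the depth is $O(L)$. Induction therefore gives $\mathcal F_v(I)\prec\varepsilon^2(N(I)+nm)\prec1+Km$, and hence the first claim.

Under the normalized measure $Z_{W,b}(\cdot\cap\mathcal C)$, the law of $\theta_v$ given $I_v$ has $\pi_v$-density at most $\exp\{\ell_v+\tilde O(1+Km)\}$, with the tilt included at the root. For coarse $v$, $|\theta|>r_v$ implies $nm\theta^2>L^{2C_1}Km$, and we use (2.5). For fine $v$ we use the sub-Gaussian tail. In both cases $|\theta_v|>r_v$ has probability at most $e^{-L^2}$ when $C_1$ is large. A union bound completes the proof. □

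The reduction to the finite tree is a testing argument of the usual kind [8].

**Lemma 2.2.** *Let $\mathcal C_\infty$ impose the constraints of $\mathcal C$ on all nodes of the infinite tree. In probability, $\Pi_n(\mathcal C_\infty)\to1$, and the total variation distance between the posterior law of the internal variables and $Z(\cdot\cap\mathcal C)/Z(\mathcal C)$ tends to zero.*

*Proof.* For $G\notin\mathcal C_\infty$, take a violating node $v$ with no violating ancestor. Then $|I_v|\asymp m_v$.

If $v$ is fine, then $|X_v-\tau|\ge m_v^\gamma/2$. By (2.1), the prior probability that this happens at some fine node is $O(\exp(-cK^{2\alpha-2\gamma}))$.

If $v$ is coarse, then $|N(I_{v0})-\tau N(I_v)|\ge cnm_vK^{-\gamma}$ on $\Omega$. Under sampling from $G$, this statistic is centred with variance $n\sigma^2m_v$. Bernstein's inequality gives $G^n(\Omega)\le2\exp(-cK^{2\alpha-2\gamma})$.

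By Fubini's theorem,
$$\mathbb E\Big[\mathbf 1_\Omega\int_{\mathcal C_\infty^c}\prod_i\frac g{f_0}(Y_i)\,d\Pi\Big]=O\big(\exp(-cK^{2\alpha-2\gamma})\big).$$
On $\mathcal C_\infty$, the non-internal nodes change $\log(g/f_0)$ by $O(n^{-2})$. Given internal variables in $\mathcal C$, they satisfy their constraints with prior probability $1-o(1)$, uniformly. Since $\log Z(\mathcal C)\prec K$ and $2\alpha-2\gamma>1$, Markov's inequality gives both claims. □

**Theorem 2.1.** *Let $1/2<\alpha\le1$, and let $f_0$ be positive and $\alpha$-Hölder on $[0,1]$. For some $C$, in probability,*
$$\Pi_n\big(\|g-f_0\|_\infty\le L^Cn^{-\alpha/(2\alpha+1)}\big)\to1.$$

*Proof.* By the two lemmas, $\Pi_n(\mathcal G\cap\mathcal C_\infty)\to1$. On this set $\log(g/f_0)$ is a sum of terms $O(\theta_v)$ along a branch, so it is $\tilde O(\varepsilon)$. □

## 3. Upper bound for the quantiles

From now on $f_0$ is positive and $C^2$ on $[0,1]$.

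### 3.1. Smoothing the sample

**Lemma 3.1.** *Let $\mu$ be a finite nonzero measure, and let $\xi_1,\dots,\xi_k$ be independent. Suppose that the bounded functions $\psi_i(G,\cdot)$ have oscillations $c_i(G)$, with $\sum_ic_i(G)^2\le V$ for all $G$. Then, with probability at least $1-2e^{-x}$,*
$$\Big|\log\int e^{\sum\psi_i(G,\xi_i)}d\mu-\log\int e^{\sum\mathbb E\psi_i(G,\xi_i)}d\mu\Big|\le V+x.$$

*Proof.* The difference is $\log\int e^{S}d\bar\mu$, where $S=\sum(\psi_i-\mathbb E\psi_i)$ and $\bar\mu$ is a deterministic probability measure. Hoeffding's lemma gives $\mathbb Ee^{\pm S}\le e^{V/8}$ for every $G$. Also $(\int e^Sd\bar\mu)^{-1}\le\int e^{-S}d\bar\mu$. Apply Markov's inequality twice. □

Let $G\in3\mathcal G$, and consider disjoint open intervals $B$ of length $x$ inside an interval of length $\lambda$. Let $v(B)$ be the deepest node of the finite tree whose interval contains $B$. Then $\operatorname{osc}_B\varphi_G\prec\varepsilon\wedge m_{v(B)}^\alpha$, and the oscillation vanishes if $v(B)$ is a leaf. Otherwise the split point of $v(B)$ lies in $B$, so these nodes are distinct. They have mass $\gtrsim x$, and a layer of mass $m$ contains $O(\lambda/m+1)$ of them. Summing over layers,
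$$\sum_B(\operatorname{osc}_B\varphi_G)^2\prec\varepsilon^2(K\lambda+1),\qquad\sum_B\operatorname{osc}_B\varphi_G\prec x^{\alpha-1}.\tag{3.1}$$

Divide $[0,1]$ into equal bins of length $\rho\asymp1/(ns)=\sqrt s/K$. To *smooth* $N$ on a bin is to spread its mass uniformly over that bin. Apply Lemma 3.1 conditionally on the bins in which the observations fall. Each bin contains $\tilde O(n\rho)$ observations w.o.p., and $K^2\rho\asymp E$. So, for a deterministic set $\mathcal A\subset3\mathcal G$, smoothing on an interval of length $\lambda\ge1/K$ changes $\log Z_{W,b}(\mathcal A)$ by
$$\tilde O(1+E\lambda)\quad\text{w.o.p.}\tag{3.2}$$

Bars will denote quantities computed after smoothing on all bins. On $\Omega$, for every interval $I$,
$$\bar N(I)-n|I|\prec\varpi(|I|),\qquad\varpi(x)=\min\{\sqrt{nx},\,nx\sqrt s\}.\tag{3.3}$$

### 3.2. The marginal likelihood of a subtree

An interval is *admissible* for $v$ if it is a possible value of $I_v$ on $\mathcal G$. It then has length $m_v(1+\tilde O(\varepsilon))$ and lies within $\tilde O(\varepsilon)$ of $J_v$. Taylor expansion of $F_0^{-1}$ gives, on $\mathcal G$,
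$$X_v-\tau=\theta_v-d_v+\tilde O\big(m_v(m_v+\varepsilon)\big),\qquad\log\frac{dX_v}{d\theta_v}=O(m_v).\tag{3.4}$$
Here $d_v=O(m_v)$ is deterministic: it is the value of $\sigma^2m_v(F_0^{-1})''/(2(F_0^{-1})')$ at the left endpoint of $J_v$.

Let $\nu_v=\mathcal N(d_v,\sigma^2/a_v)$, $\eta_v=(nm_v+a_v)^{-1/2}$ and $\hat\theta_v(I)=\eta_v^2(a_vd_v-\bar D(I,0))$. Define
$$\chi_v(I)=\log\int\exp\Big\{-\frac{nm_v\theta^2/2+\bar D(I,0)\theta}{\sigma^2}\Big\}\nu_v(d\theta)=\mathrm{const}_v+\frac{\hat\theta_v(I)^2}{2\sigma^2\eta_v^2}.$$
By (3.3) and $\alpha\le1$,
$$\hat\theta_v(I)\prec\eta_v\wedge\varepsilon Km_v.\tag{3.5}$$
The exponent of $L$ in (3.5) does not depend on $C_1$, and we take $C_1$ to exceed it by at least two.

If $I$ is admissible for $v$ and $u\succeq v$, let $I^u$ be the interval of $u$ obtained from $I$ by always splitting at relative position $\tau$. Put
$$Q_v(I)=\sum_{u\succeq v}\chi_u(I^u),\qquad\Delta_v(I,\theta)=\sum_{i=0,1}\big[Q_{vi}(I_i(\theta))-Q_{vi}(I_i(0))\big].$$

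**Lemma 3.2.** *W.o.p., for all $v$, all admissible $I$ and all $|\theta|\le r_v$,*
$$\Delta_v(I,\theta)\prec Em_v\Big(1+\min\big\{\sqrt{|\theta|/s},\ |\theta|/\eta_v\big\}\Big).$$

*Proof.* We may take $N$ to be a Poisson process of intensity $n$, since conditioning on its total mass multiplies probabilities by $O(\sqrt n)$. The event $\Omega$ still holds w.o.p.

Fix $v,I,\theta$, and consider the $O(m_v/m)$ terms of $\Delta_v$ that belong to a layer of mass $m$. In each term, the two endpoints and the split point move by $O(m_v|\theta|)$. By (3.3) and (3.5), on $\Omega$ the term is
$$\prec\varpi(m_v|\theta|)\,\min\{(nm)^{-1/2},\varepsilon Km\}.$$
Truncate it at this bound. This changes its mean by less than any power of $1/n$.

Join two terms if they involve a common bin. This gives a dependency graph of degree $O(1+\rho/m)$. Hoeffding's inequality holds for such sums, with the variance proxy multiplied by one plus the degree [12]. Since $\rho\le1/K$, w.o.p. the sum over the layer differs from its mean by
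$$\prec\varpi(m_v|\theta|)\,K\sqrt{m_v/n}=Em_v\min\big\{\sqrt{|\theta|/s},\ |\theta|\sqrt{nm_v}\big\}.$$

For any interval $I'$ we have $\mathbb E\bar D(I',0)=0$. Also $\mathbb E\bar D(I',0)^2=n\sigma^2|I'|+O(n\rho)$, because smoothing matters in at most three bins. Each term therefore has mean $O(n\eta_u^2(m|\theta|+\rho))$. As $n\eta_u^2\lesssim K\min\{(Km)^{-1},(Km)^{2\alpha}\}$, the means add up to $O(m_v(K|\theta|+K^2\rho))\prec Em_v$.

Finally, sum over the layers, and take a union bound over $v$ and a polynomially fine net of pairs $(I,\theta)$. This suffices because, on $\Omega$, $\Delta_v$ has a polynomially bounded Lipschitz constant. □

Let $\bar{\mathcal F}_v$ be defined by (2.6), with the smoothed sample and the constraints of $\mathcal G$.

**Lemma 3.3.** *W.o.p., $\bar{\mathcal F}_v(I)-Q_v(I)\prec Em_v$ for all $v$ and all admissible $I$.*

*Proof.* Put $m=m_v$, $x=Em$ and $V(\theta)=\bar\ell_v+\Delta_v(I,\theta)$. The errors in (2.6) add over the subtree, which has $O(L)$ layers. It is therefore enough to prove
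$$\log\int_{|\theta|\le r_v}e^Vd\pi_v-\chi_v(I)\prec x.\tag{3.6}$$

We first replace $\pi_v$ by $\nu_v$. On the range of integration, $X_v-\tau\prec m^\alpha\wedge(m+\varepsilon)$. Hence (2.2) and (3.4) give $\log(d\pi_v/d\nu_v)\prec m+\varepsilon$. This also holds at the root, and it is $\prec x$ for coarse $v$.

For fine $v$, the log-ratio is $\prec\varepsilon$. Both laws give the range probability $1-O(e^{-L^2})$, and $V\prec Km$ there, by (2.3), (3.3) and Lemma 3.2. If $\sup|V|\le1$, integrating $e^V-1$ against $\pi_v-\nu_v$ shows that the replacement costs $\tilde O(\varepsilon Km)$. If $\sup|V|>1$, then $1\prec Km$, and the bound on the log-ratio gives the same cost. In both cases the cost is $\prec x$, because $\varepsilon K\le E$.

Next write $V=-(nm\theta^2/2+\bar D(I,0)\theta)/\sigma^2+\mathcal R$ and $z=\theta/\eta_v$. The density of $\bar N$ is $n(1+\tilde O(\sqrt s))$. So (2.3) contributes $\tilde O(\sqrt s\,nm\theta^2)$ to $\mathcal R$. Using Lemma 3.2, $nm\eta_v^2\lesssim1\wedge Km$ and $\eta_v/s\le x^{-1/2}$, we get
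$$\mathcal R\prec(\sqrt s\wedge x)z^2+x+\min\{x|z|,\ x^{3/4}|z|^{1/2}\}.\tag{3.7}$$
By Young's inequality,
$$|\mathcal R|\le z^2/(4\sigma^2)+\tilde O(x).\tag{3.8}$$

It remains to bound $\log\mathbb E[e^{\mathcal R};|\theta|\le r_v]$, where $z\sim\mathcal N(\hat\theta_v/\eta_v,\sigma^2)$. The mean of $z$ is $\prec1$, and the restriction has probability $1-O(e^{-L^2})$. Jensen's inequality and (3.7) give the lower bound $-\tilde O(x)$.

For $x>1$ the upper bound $\tilde O(x)$ follows from (3.8). For $x\le1$ it follows from (3.7), the Cauchy–Schwarz inequality, and the Gaussian bounds $\log\mathbb Ee^{c|z|}\prec c+c^2$ for $c\ge0$ and $\log\mathbb Ee^{cz^2}\prec c$ for $0\le c=o(1)$. This proves (3.6). □

**Lemma 3.4.** *Let $\mathcal B=\{|\theta_v|\le r_v\wedge L^{C_2}s/\sqrt{m_v}\text{ for all }v\}$. If $C_2$ is large enough, then w.o.p.*
$$Z_{W,b}(\mathcal C\setminus\mathcal B)=o(Z_{W,b}(\mathcal C)).$$

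*Proof.* For fine nodes the new constraint follows from $\mathcal G$, since $s\sqrt K/\varepsilon$ is a positive power of $n$. For the root it is automatic when $W$ is bounded.

In the remaining cases, consider the smoothed measure on $\mathcal G$, normalized. By (2.6), Lemma 3.3 and (3.8), the conditional density of $z=\theta_v/\eta_v$ is at most $\exp\{\tilde O(E)-cz^2\}$. The tilt at the root is $O(\sqrt E|z|)$ and does not alter this bound. A violation of the new constraint implies $|z|>L^{C_2}\sqrt E$. Thus
$$\bar Z_{W,b}(\mathcal G\setminus\mathcal B)\le\exp\{\tilde O(E)-cL^{2C_2}E\}\,\bar Z_{W,b}(\mathcal G).$$
By (3.2), removing the bars costs $\tilde O(E)$ in the exponent. Choose $C_2$ large and apply Lemma 2.1. □

Put $y(u)=H(u)-u$. On $3\mathcal B$, multiplying the ratios along the branch to $v$ gives $|I_v|-m_v\prec s\sqrt{m_v}$. Every interval is a union of $O(L)$ intervals $J_v$ and at most two parts of leaves. Hence, on $3\mathcal B$,
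$$y(u)-y(u')\prec s\sqrt{|u-u'|}.\tag{3.9}$$

**Theorem 3.1.** *Let $1/2<\alpha\le1$, and let $f_0$ be positive and $C^2$ on $[0,1]$. For some $C$, in probability,*
$$\Pi_n\big(\|G^{-1}-F_0^{-1}\|_\infty\le L^Cn^{-4\alpha/(6\alpha+3)}\big)\to1.$$

*Proof.* Lemmas 2.2 and 3.4 give $\Pi_n(\mathcal B)\to1$. On $\mathcal B$ we have $\|y\|_\infty\prec s$ by (3.9). The increasing functions $H$ and $F_0\circ G^{-1}$ agree at the endpoints of all leaves, and $F_0^{-1}$ is Lipschitz. □

## 4. Spread and location of the posterior

Let $\Lambda=L^{C_3}$. None of the exponents hidden in $\prec$ below depends on $C_3$, and we choose $C_3$ so large that all terms $\tilde O(\Lambda^{-1/2})$ tend to zero. We consider
$$\Lambda n^{-1/2}\le h\le h^*:=(s\wedge K^{-1})\Lambda^{-2}.$$
Choose a node $w=10\cdots0$ with $m_w\asymp(h/s)^2/\Lambda$. Then $J_w=[\tau,\tau+m_w]$, and
$$Em_w\asymp\beta/\Lambda,\qquad Km_w\gtrsim s^{-1/2},\qquad h/m_w\to0,\qquad\sqrt n\,h\lesssim\beta/\Lambda.\tag{4.1}$$
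Define
$$\Phi(W,b)=\beta^{-1}\log Z_{W,b}(\mathcal C).$$
By Lemma 3.4, replacing $\mathcal C$ by any set between $\mathcal B$ and $\mathcal C$ changes $\Phi$ by $o(1)$ w.o.p.

We shall show that a tilt acts, in law, like a translation of the posterior. We shall then show that a tilt can be imitated by an undetectable change of the sample.

### 4.1. Translating the posterior

**Lemma 4.1.** *Fix $b$. There is a coupling of two uniform samples $U,U'$ such that, for each window $W$, w.o.p.*
$$\Phi'(W_b,b)=\Phi(W,0)+b^2/2+o(1).$$
*Here $\Phi'$ is computed from $U'$, and $W_b$ is a window whose endpoints differ by $o(1)$ from those of $W+b$, with $\mathbb R_b=\mathbb R$.*

*Proof.* Let $\kappa(0)=\kappa(1)=0$ and $\kappa''=-\mathbf 1_{J_w}/(\sigma^2m_w)$. Then $\kappa'$ is bounded, $\kappa(\tau)\to1$ and $\int\kappa'^2\to\sigma^{-2}$. Let $S$ be the inverse of $u\mapsto u-bh\kappa(u)$, and let $T=F_0^{-1}\circ S\circ F_0$. We have
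$$\log T'=\log f_0-\log f_0\circ T+\log S'\circ F_0.$$
Since $f_0$ is $C^2$, both $\log S'$ and $\log T'$ have supremum norm and total variation $O(h)$, and Lipschitz constant $O(h/m_w)$.

*Moving the array.* Let $m'=n^{-1/(2\alpha)}$. Define $\tilde G$ by applying $T$ to the split points of the nodes with $m_v\ge m'$, and keeping $X_v$ at all other nodes. This map is a bijection, with an inverse of the same form.

Let $G\in2\mathcal B$, and put $\omega_v=\operatorname{osc}_{C_v}\log T'+\operatorname{osc}_{I_v}\log S'$. Then $\omega_v\lesssim h\wedge m_v$, and the $\omega_v$ sum to $O(h)$ over non-overlapping cells. At a moved node, $X_v$ and $\theta_v$ change by $O(\omega_v)$. At any other node, $\theta_v$ changes by $O(m_v)$.

These changes are negligible relative to the bounds defining $\mathcal B$, and the same holds for the inverse map. Thus the image of $2\mathcal B$ lies between $\mathcal B$ and $3\mathcal B$. Also $t$ becomes $S(\tau+t)-\tau$, which defines $W_b$.

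The moved split points have joint prior density $\prod_vp_v(X_v)/|C_v|$, where $p_v$ is the density of $X_v$. The Jacobian of the map is the product of the values of $T'$ at these points. Each non-root node therefore contributes
$$O\big(\omega_v(1+a_v|X_v-\tau|+a_v\omega_v)\big)\prec\omega_vm_v^{-\alpha}\le\omega_v\sqrt n$$
to the logarithm of the change of measure, and the root contributes $O(1)$. The total is $\tilde O(\sqrt n\,h)$.

*Moving the sample.* Put $\tilde U_i=S(U_i)$. Let $\hat T$ interpolate $T$ linearly between the moved split points, and let $\hat S=F_0\circ\hat T\circ F_0^{-1}$. Then $\hat S$ maps each interval $I_v$ of $G$ onto the corresponding interval of $\tilde G$.

Let $v$ be the first unmoved node on its branch, and let $u\in I_v$. The point $u^\sharp=\hat S^{-1}(S(u))$ satisfies $|u^\sharp-u|\lesssim m'\omega_v\lesssim m'^2\le1/n$. Moreover $\log\hat S'=\log S'(u)+O(\omega_v)$ throughout $I_v$. Hence
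$$\varphi_{\tilde G}(S(u))=\varphi_G(u^\sharp)-\log S'(u)+O(\omega_v).$$
Summed over the sample, the last term is $\prec nm'h\le\sqrt n\,h$. By Hoeffding's inequality, w.o.p.
$$-\sum_i\log S'(U_i)=\sum_i\log(1-bh\kappa'(\tilde U_i))=\beta b^2/2+o(\beta).$$

To replace $U_i^\sharp$ by $U_i$ under the integral, apply Lemma 3.1 to both versions, conditionally on bins of length $1/n$. By (3.1), this costs $\tilde O(1+K\varepsilon^2)=\tilde O(1)$. By the second bound in (3.1), the two averaged exponents differ by
$$\prec n\int|\varphi_G(u^\sharp)-\varphi_G(u)|\,du\prec n(m'^2)^\alpha=1.$$
Let $\tilde{\mathcal A}$ be the image of $2\mathcal B\cap\{t/h\in W\}$. We have shown that, w.o.p.,
$$\beta^{-1}\log\int_{\tilde{\mathcal A}}e^{\sum\varphi_G(\tilde U_i)}d\Pi=\Phi(W,0)+b^2/2+o(1).\tag{4.2}$$

*Returning to a uniform sample.* The density of $\tilde U_i$ is $1-bh\kappa'$. Take a constant $c>|b|\,\|\kappa'\|_\infty$, and mark each index independently with probability $ch$. At unmarked indices let $\tilde U_i=U_i'$ be uniform. At marked indices let $U_i'$ be uniform and let $\tilde U_i$ have density $1-b\kappa'/c$. Together with $U_i=S^{-1}(\tilde U_i)$, this defines the coupling.

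There are $nch+\tilde O(\sqrt{nh})$ marks w.o.p., and $\varphi_G\prec\varepsilon$. Use Lemma 3.1 to average over the marked observations in each sample. At a cost $\tilde O(1+nh\varepsilon^2)=o(\beta)$, the exponent in (4.2) becomes
$$\sum_i\varphi_G(U_i')-nbh\int\varphi_G\kappa'.$$
Since $\varphi_G=(H^{-1})'-1+\tilde O(\varepsilon^2)$, integration by parts gives
$$-nbh\int\varphi_G\kappa'=\frac{\beta b}{h\,m_w}\int_{J_w}y(H^{-1}(u))\,du+o(\beta).$$
By (3.9), the last integrand is $t+\tilde O(s\sqrt{m_w+s})=t+o(h)$. The extra term is thus $\beta bt/h+o(\beta)$. Lemma 3.4, applied to $U'$, completes the proof. □

**Theorem 4.1.** *Let $1/2<\alpha\le1$, let $f_0$ be positive and $C^2$ on $[0,1]$, and let $\hat q_n$ be the posterior median of $q$. For some $C$, in probability,*
$$\Pi_n\big(|q-\hat q_n|\le L^Cn^{-1/2}\big)\to1.$$

*Proof.* Take $h=\Lambda n^{-1/2}$ and $b>0$. On $\mathcal C$ we have $|\varphi_G|\le1$, so Lemma 2.1 implies $\Pi(\mathcal C)\ge e^{-2n}$. Hence $\Phi(\mathbb R,0)$ and $\Phi(\mathbb R,\pm b)$ are $O(n)$ for every sample, and we may take expectations in Lemma 4.1. The variable
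$$\Xi=\Phi(\mathbb R,b)+\Phi(\mathbb R,-b)-2\Phi(\mathbb R,0)$$
is nonnegative by convexity, and $\mathbb E\,\Xi=b^2+o(1)$.

For two independent draws $t,t'$ from $Z(\cdot\cap\mathcal C)/Z(\mathcal C)$, the mean of $e^{\beta b(t-t')/h}$ is $e^{\beta\Xi}$. So $t-t'>h$ has probability at most $e^{\beta(\Xi-b)}$. This is at most $e^{-\beta b/2}$, outside a set of samples of probability $2b+o(1)$.

Since $b$ is arbitrary, Lemma 2.2 shows that two posterior draws of $t$ differ by more than $h$ with vanishing probability. The probability that one draw is farther than $h$ from the median is at most twice as large. □

### 4.2. Imitating a tilt

**Lemma 4.2.** *Let $h=h^*$, and fix $b$ and $R$. There is a function $U^*$ of the uniform sample $U$ such that the total variation distance between their laws tends to zero and, for each fixed window $W\subset[-R,R]$,*
$$\Phi^*(W,0)=\Phi(W,b)+o_{\mathbb P}(1).$$
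*Stars denote quantities computed from $U^*$.*

*Proof.* Let $\mathcal S$ be the set of fine descendants of $w$ with a coarse parent. Put
$$\Sigma=\sum_{v\in\mathcal S}nm_v\eta_v^2\asymp|\mathcal S|\asymp Km_w,\qquad\Gamma=\frac{bh}{\sigma^2\Sigma},\qquad A=\frac{\Lambda\sqrt s}\varepsilon.$$
By (4.1),
$$|\mathcal S|\,\varepsilon A\asymp\beta.\tag{4.3}$$

*The perturbation.* Let $c_v$ be the split point of $J_v$, let $\delta=(R+1)h$, and let $B_v=[c_v-2\delta,c_v+2\delta]$. Since $Kh\to0$, the intervals $B_v$, $v\in\mathcal S$, are disjoint, and lie at distance $\gtrsim1/K$ from the ends of $J_w$.

Write $D_u=D(J_u,0)$. Let $D_v^\circ$ be the value of $D_v$ after spreading the observations in $B_v$ uniformly over $B_v$. Reset it to zero if it exceeds $L^3/\varepsilon$ in absolute value, or if $N(B_v)>8n\delta$. Neither happens on $\Omega$.

Let $\zeta$ be the odd function equal to $x$ on $[0,\delta]$, to $2\delta-x$ on $[\delta,2\delta]$, and to zero beyond. Set
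$$\Psi(x)=x+\Gamma\sum_{v\in\mathcal S}D_v^\circ\,\zeta(x-c_v),\qquad U_i^*=\Psi^{-1}(U_i).$$
By (4.3), $\Psi'-1\prec A/(nh)$, which is polynomially small. So $\Psi$ is a homeomorphism preserving each $B_v$.

Condition on which observations fall in each $B_v$, and on the values of the others. This determines $\Psi$. In $B_v$, the $U_i$ are uniform, while the $U_i^*$ have density $\Psi'$ relative to the uniform law. The Kullback–Leibler divergence between the laws of the two samples is therefore
$$\prec|\mathcal S|\,nh\Big(\frac A{nh}\Big)^2\asymp\frac{hA}\varepsilon=\frac{\Lambda h}s\le\Lambda^{-1}.$$
Pinsker's inequality gives the first claim. In particular, the conclusions of Section 3 hold for $U^*$ with probability tending to one.

Let $M(x)=\bar N^*[0,x]-\bar N[0,x]$. This function vanishes at distance more than $\rho$ from the $B_v$. Since $N^*[0,x]=N[0,\Psi(x)]$, on $\Omega$ we have, near $B_v$,
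$$M(x)=n\Gamma D_v^\circ\zeta(x-c_v)+\tilde O\big(\sqrt A+A\rho/h\big).\tag{4.4}$$
The main term is $\prec A$. The error is $O(An^{-c})$, because $A\ge\varepsilon^{-1/3}$ and $\rho/h\asymp\Lambda^2\max(1/E,\sqrt s)$.

*Reduction to $Q_w$.* Impose the constraints of $\mathcal G$ on the nodes $u\succeq w$, and those of $\mathcal B$ on the other nodes. For $t/h\in W$, both endpoints of $I=I_w$ are then displaced from those of $J_w$ by
$$t+\tilde O(h\Lambda^{-1/2}).\tag{4.5}$$
The same holds for the endpoints and split points of all the $I^u$.

Smooth both samples on the bins that meet $[\tau-m_w,\tau+2m_w]$. By (3.2) and (4.1), this costs $o(\beta)$. The smoothed region contains $I$, and $I$ contains the support of $M$. Thus the terms $\ell_u$ outside the subtree of $w$ agree for the two samples.

Integrate out that subtree. By Lemma 3.3, again at a cost $o(\beta)$, it remains to prove that
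$$Q_w^*(I)-Q_w(I)=\beta bt/h+o_{\mathbb P}(\beta),\tag{4.6}$$
uniformly over these intervals $I$.

*Computation of the difference.* If $I^u=[l,r]$ has split point $c$, put $M_u=M(c)-(1-\tau)M(l)-\tau M(r)$. The left side of (4.6) equals
$$\sigma^{-2}\sum_{u\succeq w}\big(-\hat\theta_u(I^u)M_u+\tfrac12\eta_u^2M_u^2\big).$$
By (4.3), we may discard errors $\tilde O(\varepsilon A\Lambda^{-1/2})$ for each $v\in\mathcal S$. Put $m_*=\sqrt{h/K}$, so that $Km_*\le1/\Lambda$ and $m_*\ge\Lambda h$.

If $m_u<m_*$, then $|\hat\theta_u|+\eta_u^2A\prec\varepsilon Km_u$, by (3.5) and $\varepsilon A\to0$. In each layer, the nodes of this kind that come within $\rho$ of $B_v$ have total mass $O(m_*)$. They contribute $\tilde O(\varepsilon A/\Lambda)$.

For the nodes with $m_u\ge m_*$, distinct endpoints and split points of the $J_u$ are $\gtrsim m_*$ apart. By (4.5), the only such nodes affected by $B_v$ are $v$, the nodes $v01^j$ and the nodes $v10^j$, where $j\ge0$. There are $O(L)$ of them, so their quadratic terms contribute $\tilde O(\varepsilon^2A^2)$, which is negligible.

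In their linear terms, replace $\hat\theta_u(I^u)$ by $\tilde\theta_u=\eta_u^2(a_ud_u-D_u)$, and replace $D_v^\circ$ by $D_v$. On $\Omega$, the counts involved change by $\tilde O(\sqrt{nh})=\tilde O(\varepsilon^{-1}/\Lambda)$, which is negligible as well. By (4.4) and (4.5), the left side of (4.6) is therefore $n\Gamma t\sum_{v\in\mathcal S}\xi_v+o(\beta)$, where
$$\xi_v=-\frac{D_v}{\sigma^2}\Big(\tilde\theta_v-\tau\sum_j\tilde\theta_{v01^j}-(1-\tau)\sum_j\tilde\theta_{v10^j}\Big)$$
and the sums are restricted to masses at least $m_*$.

For a Poisson sample, the $\xi_v$ are independent. The $D_u$ are centred and uncorrelated, with variances $n\sigma^2m_u$, so $\mathbb E\xi_v=nm_v\eta_v^2$. Also $\xi_v\prec1$ on $\Omega$. Truncation and Hoeffding's inequality give $\sum\xi_v=\Sigma+\tilde O(\sqrt\Sigma)$ w.o.p., and hence also for a sample of fixed size. Finally, $\Sigma$ grows polynomially and $n\Gamma t\Sigma=\beta bt/h$. This proves (4.6). □

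**Theorem 4.2.** *Let $1/2<\alpha\le1$, and let $f_0$ be positive and $C^2$ on $[0,1]$. For some $C$, in probability,*
$$\Pi_n\big(|q-q_0|\le L^{-C}n^{-\max(4\alpha,3)/(6\alpha+3)}\big)\to0.$$

*Proof.* Take $h=h^*$. It suffices to show that $\Pi_n(|t|\le h/8)\to0$ in probability. If not, there is $p>0$ such that, along a subsequence, this posterior mass exceeds $p$ with probability at least $2p$. Fix an integer $R>2/p$. By Lemma 2.2, with probability at least $2p-o(1)$,
$$\Phi([-\tfrac18,\tfrac18],0)\ge\Phi([-R-1,R+1],0)-o(1).$$

For $j=1,\dots,R$, put $W_j=[j-\frac14,j+\frac14]$. By Lemma 4.1 with $b=j$, the inequality
$$\Phi(W_j,j)\ge\Phi([j-R,j+R],j)-o(1)$$
also has probability at least $2p-o(1)$. Lemma 4.2, with $2R$ in place of $R$, removes the tilt. Hence, for large $n$ in the subsequence, each event
$$\mathcal E_j=\{\Phi(W_j,0)\ge\Phi([j-R,j+R],0)-1\}$$
has probability at least $p$.

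We show that these events are asymptotically disjoint. For $i<j$, let $\Theta(b)=\Phi(W_j,b)-\Phi(W_i,b)$. On $\mathcal E_i\cap\mathcal E_j$ we have $|\Theta(0)|\le1$. The two windows are at least $1/2$ apart, so $\Theta(8)\ge\Theta(0)+4$. By Lemma 4.2 with $b=8$, we have $\Theta^*(0)\ge\Theta(0)+3$ with probability tending to one. Therefore
$$\mathbb P(\Theta(0)\le1)=\mathbb P(\Theta^*(0)\le1)+o(1)\le\mathbb P(\Theta(0)\le-2)+o(1).$$
It follows that $\mathbb P(|\Theta(0)|\le1)\to0$, and so $\mathbb P(\mathcal E_i\cap\mathcal E_j)\to0$. This forces $Rp\le1$, a contradiction. □

### 4.3. Exact rate and coverage

**Theorem 4.3.** *Let $\Pi$ be the prior of Definition 1, and let $f_0$ be positive and $C^2$ on $[0,1]$.*

*(i) If $3/4\le\alpha\le1$, then for some $C$ the posterior probability of*
$$L^{-C}n^{-4\alpha/(6\alpha+3)}\le|q-q_0|\le L^Cn^{-4\alpha/(6\alpha+3)}$$
*tends to one in probability. The same bounds hold for $|\hat q_n-q_0|$ with probability tending to one.*

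*(ii) If $1/2<\alpha\le1$, the equal-tailed and the shortest credible intervals for $q$, of any fixed level in $(0,1)$, contain $q_0$ with probability tending to zero. This remains true after dilating them about their centres by a factor $n^c$, for any*
$$0\le c<\frac12-\frac{\max(4\alpha,3)}{6\alpha+3}.$$

*Proof.* Part (i) combines Theorems 3.1, 4.1 and 4.2. For (ii), Theorem 4.1 shows that the dilated interval has length $\tilde O(n^{c-1/2})$ with probability tending to one. If it contains $q_0$, it lies inside the neighbourhood of Theorem 4.2. Its posterior mass is bounded away from zero, so this has vanishing probability. □

**Example 1.** *Take $\tau=1/2$, a uniform first split, and $\mathrm{Beta}(4^j,4^j)$ splits at depth $j\ge1$. Then $\alpha=1$. Up to logarithms, this quantile pyramid recovers a positive Lipschitz density at rate $n^{-1/3}$. At every positive $C^2$ density, it estimates the median at rate $n^{-4/9}$. Its equal-tailed 95% interval has limiting coverage zero, even if widened by a factor $n^{1/19}$.*

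## 5. Comparison with similar approaches

For $\tau=1/2$, the quantile function of our prior is the distribution function of a Pólya tree. For Pólya trees of this regularity, [2] gives a Donsker theorem, so the posterior of the distribution function behaves like the empirical one. Exchanging the roles of mass and position preserves the rate for the density, up to logarithms, but destroys the root-$n$ rate for the quantile. The difference is that the jumps of a Pólya tree density stay in place, whereas those of an SQA density can move to fit the sampling noise.

Posterior distributions of smooth functionals are also known to fail through bias; see [3]. The present failure does not need any approximation bias. It occurs even for the uniform density, which is the density obtained by setting every splitting variable equal to $\tau$.

The link function used in [7, Section 4.1] for unbounded supports does not remove the effect. If the link is a distribution function with a continuous positive density, the posterior is the image of the posterior for the transformed sample. Theorem 4.3 therefore carries over whenever the transformed observations have a positive $C^2$ density on $[0,1]$.

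## 6. Concluding remarks

Being able to prescribe the prior law of a quantile does not guarantee reliable inference on it. For Beta arrays of regularity $1/2<\alpha\le1$ and positive $C^2$ densities, the posterior of the quantile is polynomially narrower than its own error. No continuous positive prior density for the quantile changes this, because the error is produced by the many split points at mass scale $1/K$.

For $1/2<\alpha<3/4$ our upper and lower bounds do not match, and the exact exponent remains open. We have not treated $\alpha\le1/2$ or $\alpha>1$, nor concentrations that depend on the depth alone when $\tau\ne1/2$. In particular, the polynomially growing concentrations used in the simulations of [7] and [11] are not covered.
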